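# Complete Graph Representations with Two Random Homomorphism Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

By Lovász's theorem, any two non-isomorphic graphs are separated by the homomorphism count of *some* pattern. We prove a version for *almost all* patterns. Let $F$ be a large uniformly random bipartite graph with degrees $d$ and $d+1$, where $d$ is polynomial in $n$, and obtain $F^+$ by adding a few random edges inside one side. With probability tending to one, the two numbers $\hom(F,G)$ and $\hom(F^+,G)$ determine every $n$-vertex graph $G$. One number never suffices. In contrast, every distribution on patterns with at most $\frac1{100}n\log_2n$ vertices needs $n^{\Omega(n)}$ samples to separate some pair.

## 1 Introduction

We study how many randomly sampled homomorphism counts it takes to determine a graph. Welke et al. (2023) sample patterns from a distribution of full support and obtain an *expectation-complete* embedding, which eventually separates all non-isomorphic graphs. Their sample bound depends on the least probability that one pattern separates a given pair. Full support only makes this probability positive. It leaves open whether separating patterns are rare or typical.

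We show that they are typical among large patterns of fixed degrees. Two uniformly random patterns, one bipartite and one nearly so, are complete with high probability. For the patterns of size at most $n$ in Lovász's theorem the opposite holds, whatever the distribution.

The difficulty is that a random biregular graph looks like a tree. Its connected subgraphs of bounded size have at most one cycle, and many non-isomorphic graphs agree on all such patterns. For these graphs we have to rule out an exact coincidence between two exponentially large counts, using only the long cycles of the pattern. We do so by rewiring subgraphs of logarithmic size. A coincidence would survive almost all rewirings. It would then extrapolate from long paths to short ones, where it can be refuted.

Section 2 fixes notation. Section 3 states a zero–one law for expressiveness (Theorem 1) and the completeness of two random patterns (Theorem 2). It derives both from a linear independence theorem (Theorem 4) and proves the lower bound for small patterns (Theorem 5). Section 4 proves Theorem 4 from three lemmas, whose proofs are in Appendix A. Section 5 covers related work and Section 6 concludes.

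## 2 Background and Notation

Graphs are finite and simple, and $\mathcal G_n$ is the set of graphs with at most $n$ vertices. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. An isomorphism-invariant embedding is *complete* on a class if it separates all non-isomorphic members.

Vertices with the same neighbourhood are *twins*. A *bigraph* is a bipartite graph with designated left and right sides, and maps between bigraphs preserve sides. The *double cover* $\tilde G$ is the bigraph whose biadjacency matrix is the adjacency matrix of $G$. For a bigraph $F$, homomorphisms $F\to G$ correspond to bigraph homomorphisms $F\to\tilde G$.

### 2.1 Random Patterns

Fix integers $n,d,d'$ with
$$C_0n^5\le d\le d'\le 2d,$$
where $C_0$ is a large absolute constant. Let $F$ be uniform among the bigraphs with $N$ left vertices of degree $d$ and $N'=Nd/d'$ right vertices of degree $d'$.

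Let $k=k(N)$ grow faster than every power of $\log N$ and slower than every power of $N$, for example $k=\lfloor e^{\sqrt{\log N}}\rfloor$. Choose a uniformly random sequence $u$ of $k$ disjoint ordered pairs of left vertices, the *marked pairs*. Joining each pair by an edge gives $F^+$.

All asymptotics are for $N\to\infty$ with $N'$ an integer, and w.h.p. means with probability $1-o(1)$. Implied constants may depend on all quantities that do not vary with $N$.

For a bigraph on the vertex set of $F$, let $\lambda(\cdot)$ be the operator norm of its biadjacency matrix after subtracting $d/N'$ from every entry. For $F$ itself this is the second singular value. We use two known results.

**Fact A** (Brito et al., 2022). W.h.p. $\lambda(F)\le\sqrt{d-1}+\sqrt{d'-1}+o(1)$. In particular, $\lambda(F)\le3\sqrt d$ and $F$ is connected.

**Fact B** (Kane, 2014). Let $g$ be a real polynomial of degree at most $D$ on $\{0,1\}^r$. Flipping a random coordinate of a random point changes the truth value of $g\ge0$ with probability at most $r^{-1/2}(\log r)^{O_D(1)}=O_D(r^{-1/3})$.

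## 3 Completeness with High Probability

Our first result says that a single random pattern is as expressive as its whole class.

**Theorem 1.** *Let $G,H\in\mathcal G_n$. Either every $(d,d')$-biregular bigraph has equally many homomorphisms to $G$ and to $H$, or w.h.p. $\hom(F,G)\ne\hom(F,H)$.*

*If $d$ and $d'$ are coprime, or if $G$ and $H$ have no twins, then the first case occurs only when $\tilde G\simeq\tilde H$ up to isolated vertices.*

No bipartite pattern sees more than the double cover. The pattern $F^+$ supplies the rest.

**Theorem 2.** *Let $d$ and $d'$ be coprime, for example $d'=d+1$. Then w.h.p. the embedding*
$$G\mapsto\big(\hom(F,G),\ \hom(F^+,G)\big)$$
*is complete on the graphs with $n$ vertices.*

Hence every invariant function of $n$-vertex graphs is a function of two random features. One pattern is never enough for $n\ge6$. A non-bipartite pattern vanishes on all bipartite graphs, and a bipartite pattern confuses a hexagon with two triangles.

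### 3.1 Completeness Through Linear Independence

We treat $F$ and $F^+$ together by encoding the extra edges as a relation.

**Definition 3.** A *target* $T=(X,Y,A,R)$ consists of the following:

- a connected bigraph with non-empty sides $X,Y$ of size at most $n$ and biadjacency matrix $A$;
- a non-empty relation $R\subseteq X\times X$ that is a union of products of twin classes.

It is *primitive* if on each side the sizes of the twin classes have greatest common divisor $1$. We write $Z_T$ for the number of bigraph homomorphisms from $F$ to $T$ that send every marked pair into $R$.

We call the elements of $X$ and $Y$ *spins*. Isomorphisms of targets preserve the sides, $A$ and $R$.

**Theorem 4.** *Let $T_1,\dots,T_p$ be pairwise non-isomorphic primitive targets. There is a constant $\kappa$ such that*
$$\sup_{a\in\mathbb R^p\setminus\{0\}}\ \Pr\Big(\Big|\sum_ja_jZ_{T_j}\Big|\le N^{-\kappa}\sum_j|a_j|Z_{T_j}\Big)\longrightarrow0.$$

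The proof is in Section 4.

*Proof of Theorem 1.* For connected $F$, the count $\hom(F,G)$ is the sum of $Z_C$ over the components $C$ of $\tilde G$ that have an edge, with $R=X\times X$. Each $C$ arises from a unique primitive target $T$ by multiplying the left twin classes by some $s\le n$ and the right ones by some $t\le n$. Then $Z_C=s^Nt^{N'}Z_T$. Therefore
$$\hom(F,G)-\hom(F,H)=\sum_ja_j(N)Z_{T_j},$$
where each $a_j(N)$ is a signed sum of terms $(st^{d/d'})^N$.

If all these terms cancel formally, the counts agree for every connected biregular pattern, and so for every biregular pattern. Otherwise some $a_j(N)$ is non-zero for all large $N$, and Theorem 4 applies.

Without twins we have $s=t=1$. For coprime degrees, $(s/s')^{d'}=(t'/t)^d$ forces every prime exponent of $s/s'$ to be divisible by $d>n$, so $s=s'$ and $t=t'$. In both cases formal cancellation matches the components of $\tilde G$ and $\tilde H$ that have an edge. ∎

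*Proof of Theorem 2.* There are finitely many pairs $G,H$, so we may fix one. W.h.p. $F^+$ is connected and non-bipartite. Then $\hom(F^+,G)$ is the sum of $Z_{T(C)}$ over the non-bipartite components $C$ of $G$. Here $T(C)$ is the connected bigraph $\tilde C$, with the adjacency relation of $C$ as $R$.

The target $T(C)$ determines $C$ as $(X,R)$. By the preceding argument, $F^+$ separates $G$ and $H$ w.h.p. unless their non-bipartite components agree.

Suppose they agree. By Theorem 1, $F$ separates $G$ and $H$ w.h.p. unless the double covers of their bipartite parts agree up to isolated vertices. The double cover of a bipartite graph is two copies of that graph. In the remaining case, all components with an edge therefore agree. Both graphs have $n$ vertices, so $G\simeq H$. ∎

### 3.2 Small Patterns

The finite Lovász vector $(\hom(F,\cdot))_{F\in\mathcal G_n}$ cannot be subsampled in this way, even with unlimited computation per entry.

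**Theorem 5.** *For large $n$ and every distribution on patterns with at most $\frac1{100}n\log_2n$ vertices, there are non-isomorphic $n$-vertex graphs that a sample separates with probability at most $n^{-n/20}$.*

*Proof.* Let $Q$ be a connected cubic graph on $m=2\lfloor n/8\rfloor$ vertices, with a proper 3-edge-colouring and a root $v_0$. For $i\in\{0,1\}$, let $Q_i$ have the vertices $(v,s)$, where $s$ assigns a bit to each edge at $v$. The bits must have parity $i$ at $v_0$ and parity $0$ elsewhere. Join $(v,s)$ to $(w,s')$ if $vw$ is an edge and $s_{vw}=s'_{vw}$. This is a form of the construction of Cai et al. (1992).

The lifts to $Q_i$ of a homomorphism into $Q$ solve a linear system over $\mathbb F_2$, which is homogeneous for $i=0$. So there are either no lifts to $Q_1$ or as many as to $Q_0$. The identity of $Q$ has no lift to $Q_1$. Thus $\hom(Q,Q_0)>\hom(Q,Q_1)$ and $Q_0\not\simeq Q_1$.

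Suppose a pattern with $M$ vertices separates $Q_0$ from $Q_1$. It then has a homomorphism $h$ to $Q$ with no lift to $Q_1$. This remains true after identifying vertices with the same image and merging parallel edges. We encode $Q$ in three stages.

1. While some vertex has at least four neighbours, take the first such vertex and its first four neighbours. Two of these have the same image. Record which two and identify them. There are at most $6^M$ records.
2. Record the colours that $h$ induces on the remaining edges, of which there are at most $3M/2$. Then repeatedly identify vertices joined to a common neighbour in the same colour. Now $h$ is locally injective.
3. A component with a vertex of degree below three has a lift, because a free bit at that vertex can correct the total parity. So some component is cubic, and it covers $Q$. Record one fibre of this cover, in at most $2^M$ ways.

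The three colour matchings carry this fibre to all the others, so the records determine $Q$. Each pattern therefore works for at most $(6\cdot3^{3/2}\cdot2)^M\le64^M$ graphs $Q$.

Adding a perfect matching to an $m$-cycle gives $m^{m/2}2^{-O(m)}$ non-isomorphic choices of $Q$, since a cubic graph has only $2^{O(m)}$ Hamiltonian traversals. By averaging, some pair $Q_0,Q_1$ is separated with probability at most $n^{0.06n}n^{-n/8}2^{O(n)}\le n^{-n/20}$. Padding both graphs with isolated vertices does not change which patterns separate them. ∎

## 4 Proving Independence by Rewiring

Fix the targets of Theorem 4. A *phase* of a target is an inclusion-maximal pair of non-empty sets $X_0\subseteq X$, $Y_0\subseteq Y$ with $A=1$ on $X_0\times Y_0$. Let $q$ be the total number of phases of $T_1,\dots,T_p$.

### 4.1 Wirings and Environments

A *block* is a bipartite multigraph. Its left side has $n^2$ marked pairs and $2n^2$ unmarked vertices, and its right side has $2n^2$ vertices. Every left vertex is joined to every right vertex by $2n^2$ parallel edges. The *skeleton* is the disjoint union of $q$ blocks and one *spare edge*. Let $E$ be the set of edges in its blocks, and put
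$$\Lambda=\lceil20\log_2N\rceil,\qquad b=(2|E|+1)\Lambda.$$

A *kit* consists of the vertices of the skeleton, called *branch vertices*, together with $b$ left and $b$ right *beads*. For $\ell\in\{0,\dots,2\Lambda\}^E$, subdivide each $e\in E$ into a path with $\ell_e$ beads from each side. Put the remaining beads, at least $\Lambda$ from each side, on the spare edge. A pair of permutations $\tau\in\mathrm{Sym}_b^2$ specifies which bead takes which position. Call the result $S(\ell,\tau)$.

Take $r=\lfloor k/(qn^2)\rfloor$ disjoint kits, and add isolated marked pairs until there are $k$ pairs in total. Call all these vertices *ports*. The set $W$ of ports has size $N^{o(1)}$.

A *wiring* $S=(S_1,\dots,S_r)$ puts a graph $S(\ell,\tau)$ with $\ell\in\{\Lambda,\dots,2\Lambda\}^E$ on each kit. In a *random wiring*, all these choices are uniform and independent. Each port has the same degree in every wiring, and this degree is at most $8n^4$.

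Put $L=\log_2(2d)$, $\rho'=\lfloor\log_2N/(10L)\rfloor$ and $\rho=\lfloor\rho'/(20L)\rfloor$. An *environment* is a bigraph $F^\circ$ on the vertex set of $F$, with a side-preserving injection of $W$ into it, such that:

- **(E1)** adding a wiring brings all degrees to $d$ and $d'$;
- **(E2)** $\lambda(F^\circ)\le4\sqrt d$;
- **(E3)** the balls of radius $\rho$ around the ports are disjoint and induce trees.

We write $F^\circ+S$ for the resulting biregular graph with its marked pairs.

**Lemma 6.** *For a uniformly random environment, the law of $F^\circ+S$ is within total variation distance $o(1)$ of the law of $(F,u)$, uniformly over wirings $S$.*

### 4.2 Counts Within an Environment

A *fixed point* of a target is a pair of positive vectors $x\in\mathbb R^X$, $y\in\mathbb R^Y$ with
$$x\propto Ay^{d'-1},\qquad y\propto A^{\mathsf T}x^{d-1},$$
where powers are entrywise. The probability measure $\mu(s,t)\propto A(s,t)x_s^{d-1}y_t^{d'-1}$ then has marginals $\pi\propto x^d$ and $\pi'\propto y^{d'}$. Define
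$$B(s,t)=\frac{\mu(s,t)}{\pi(s)\pi'(t)}\ \propto\ \frac{A(s,t)}{x_sy_t}.\tag{1}$$
We view $B$ as the kernel of an operator $L^2(\pi')\to L^2(\pi)$. It is a conditional expectation, so the eigenvalues of $BB^*$ lie in $[0,1]$. The eigenvalue $1$ is simple because the target is connected.

Lemma 7 below assigns a fixed point to each phase $P$. Let $B_P$ be its kernel. Under $\mathbb E_P$, give the ports random spins $\sigma$ as follows. Unmarked ports follow $\pi$ or $\pi'$, and marked pairs follow $\pi\otimes\pi$ conditioned on $R$, all independently. Put
$$B_P^S=\prod_{vw\in E(S)}B_P(\sigma_v,\sigma_w),\qquad \chi_P(\ell)=\mathbb E_P\big[B_P^{S(\ell,\tau)}\big].$$
Integrating out the beads of $e$ leaves the kernel $(B_PB_P^*)^{\ell_e}B_P$, and the spare path contributes a factor $1$. So $\chi_P(\ell)$ depends on neither $\tau$ nor $N$. These kernels converge to $1$ exponentially fast. Hence every wiring satisfies
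$$\mathbb E_P\big[B_P^{S_i}\big]=1\pm N^{-\Omega(1)}\quad\text{for all }i,\qquad \mathbb E_P\big[B_P^S\big]=1+o(1).\tag{2}$$

A function has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of its arguments.

**Lemma 7.** *One can assign a fixed point to each phase, independently of $N$, so that for every $\kappa>0$ there is a constant $D$ with the following property. For every environment there are numbers $z_P>0$ and functions $f_P(\sigma)$ of degree at most $D$, with $f_P=1+o(1)$ uniformly, such that for all $j$ and all wirings $S$,*
$$Z_{T_j}(F^\circ+S)=\sum_{P\text{ phase of }T_j}z_P\Big(\mathbb E_P\big[f_PB_P^S\big]+O(N^{-\kappa})\Big).$$

Call a vector $(c_P)$ *sign-consistent* if no target has both a phase with $c_P>0$ and a phase with $c_P<0$.

**Lemma 8.** *Let $c$ be sign-consistent and $D\in\mathbb N$. If $\sum_Pc_P\chi_P(\ell)=0$ whenever all $\ell_e>D$, then $c=0$.*

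Lemmas 6 to 8 are proved in Appendix A.

### 4.3 From Long Paths to Short Paths

*Proof of Theorem 4.* Let $\lambda_*$ be the least non-zero eigenvalue of any $B_PB_P^*$. Set
$$\kappa=21|E|\log_2(1/\lambda_*)+1,$$
and only then take $D$ from Lemma 7.

Suppose that for some $\eta>0$ and infinitely many $N$, there is an $a\ne0$ for which the event in the theorem has probability at least $2\eta$. By Lemma 6, there is an environment in which the event has probability at least $\eta$ over a random wiring. Fix this environment.

For each phase $P$ of $T_j$, let $c_P$ be $a_jz_P$, rescaled so that $\sum_P|c_P|=1$. Then $c$ is sign-consistent. Put
$$g(S)=\sum_Pc_P\,\mathbb E_P\big[f_PB_P^S\big].$$
By Lemma 7 and (2), we have $|g(S)|=O(N^{-\kappa})$ with probability at least $\eta$.

**Step 1: from some wirings to almost all wirings of one kit.** Write
$$\mathbb E_P\big[f_PB_P^S\big]=\frac{\mathbb E_P[f_PB_P^S]}{\mathbb E_P[B_P^S]}\ \prod_{i=1}^r\mathbb E_P\big[B_P^{S_i}\big].$$
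The fraction is $1+o(1)$. It has degree at most $D$ in $S_1,\dots,S_r$, because different kits are independent under $\mathbb E_P$. Expand the product in the quantities $\mathbb E_P[B_P^{S_i}]-1$. By (2) and $r=N^{o(1)}$, truncating at a suitable constant degree causes an error $O(N^{-\kappa})$. Thus $g=\tilde g+O(N^{-\kappa})$, where $\tilde g$ has constant degree in $S_1,\dots,S_r$.

For a suitable constant $C$, the event $\mathcal E=\{\tilde g^2\le CN^{-2\kappa}\}$ has probability at least $\eta$. Draw two independent wirings, and let a point of $\{0,1\}^r$ choose between them on each kit. Then $\tilde g^2$ is a polynomial of constant degree in this point. By Fact B there is a kit $i$ whose resampling changes the truth value of $\mathcal E$ with probability $O(r^{-1/3})$.

Let $\vartheta$ be the probability of $\mathcal E$ given the other kits. Then $\mathbb E[\vartheta(1-\vartheta)]=O(r^{-1/3})$ and $\mathbb E\vartheta\ge\eta$. We can therefore fix the other kits so that $1-\vartheta=O(r^{-1/3})$. Integrating out all spins outside kit $i$ gives
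$$g(\ell,\tau)=\sum_Pc_P\,\mathbb E_P\big[f'_PB_P^{S(\ell,\tau)}\big].\tag{3}$$
Here $f'_P=1+o(1)$, and $f'_P$ has degree at most $D$ in the spins of kit $i$.

For some $\varepsilon=O(N^{-\kappa})$, we have $|g|\le\varepsilon$ on all but an $O(r^{-1/3})$ fraction of the wirings of this kit. We use (3) to define $g$ for all $\ell\in\{0,\dots,2\Lambda\}^E$.

**Step 2: averaging over the order of the beads.** Let $V$ be the space of functions on $\mathrm{Sym}_b^2$ spanned by those that depend on the positions of at most $D$ beads. Its dimension is at most $(2b+1)^{2D}=(\log N)^{O(1)}$. It contains $g(\ell,\cdot)$, because beads on the same side are identically distributed.

The space $V$ is translation-invariant, so its orthogonal projection has constant diagonal. This gives $\max|h|^2\le\dim V\cdot\mathbb Eh^2$ for all $h\in V$.

There are $(\log N)^{O(1)}$ vectors $\ell\in\{\Lambda,\dots,2\Lambda\}^E$, and $r$ exceeds every power of $\log N$. So for each such $\ell$, the fraction of $\tau$ with $|g(\ell,\tau)|>\varepsilon$ is at most $1/(2\dim V)$. Hence $\mathbb E_\tau g^2\le\varepsilon^2+\frac12\mathbb E_\tau g^2$. The average $\bar g(\ell)=\mathbb E_\tau g(\ell,\tau)$ thus satisfies
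$$|\bar g(\ell)|\le2\varepsilon\qquad\text{for all }\ell\in\{\Lambda,\dots,2\Lambda\}^E.\tag{4}$$

**Step 3: the average is an exponential polynomial.** Averaging over $\tau$ symmetrises $f'_P$ over the beads. The result is a linear combination of functions
$$h_0(\text{branch spins})\sum_{v_1,\dots,v_j}h_1(\sigma_{v_1})\cdots h_j(\sigma_{v_j}),\qquad j\le D.$$
The sum is over distinct beads, and each of $h_1,\dots,h_j$ is supported on one side of the target. This sum is the coefficient of $\xi_1\cdots\xi_j$ in
$$\prod_{\text{beads }v}\Big(1+\sum_t\xi_th_t(\sigma_v)\Big).$$

Compute in the ring where $\xi_t^2=0$ for all $t$. Let $U$ and $U'$ denote multiplication by $1+\sum_t\xi_th_t$ on $X$ and on $Y$. Integrating out a path with $m$ beads from each side leaves the kernel $M^mB_P$, where $M=B_PU'B_P^*U$.

Let $\psi$ be the minimal polynomial of $B_PB_P^*$, which has simple roots. The entries of $\psi(M)$ lie in the ideal generated by the $\xi_t$, so $\psi(M)^{D+1}=0$. For $m>D$, the entries of $M^m$ are therefore linear combinations of terms $m^t\lambda^m$, with $t\le D$ and $\lambda$ a non-zero eigenvalue.

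Apply this to every path, including the spare one, for which $m=b-\sum_e\ell_e$. On $\{D+1,\dots,2\Lambda\}^E$, we find that in each single coordinate $\bar g$ is a linear combination of
$$(\ell_e-\Lambda)^t(\lambda/\lambda')^{\ell_e-\Lambda},\qquad t\le2D,\tag{5}$$
where $\lambda,\lambda'$ range over the non-zero eigenvalues of all phases.

**Step 4: extrapolation.** Let $s$ be the number of distinct functions in (5). The coefficients of a combination are determined by its values at $\Lambda,\dots,\Lambda+s-1$, through a linear map independent of $N$. For $\ell_e\le\Lambda$, each function in (5) has absolute value at most $\Lambda^{2D}\lambda_*^{-\Lambda}$. Extrapolating (4) one coordinate at a time gives
$$|\bar g(\ell)|\le(\log N)^{O(1)}\,\lambda_*^{-\Lambda|E|}\,N^{-\kappa}=o(1)\qquad\text{on }\{D+1,\dots,\Lambda\}^E.$$

On the other hand, $f'_P=1+o(1)$ and $B_P\ge0$. So (3) gives $\bar g(\ell)=\sum_Pc_P\chi_P(\ell)+o(1)$ for each fixed $\ell$.

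Pass to a subsequence along which $c$ converges. The limit is non-zero and sign-consistent, and it satisfies $\sum_Pc_P\chi_P(\ell)=0$ whenever all $\ell_e>D$. This contradicts Lemma 8. ∎

## 5 Discussion and Related Work

**Expectation-complete embeddings.** Welke et al. (2023) show that $O(n^2)$ samples give completeness if the least separation probability is treated as a constant. Theorem 5 shows that this probability is $n^{-\Omega(n)}$ for every distribution on $\mathcal G_n$. Theorem 2 shows that full support is unnecessary once larger patterns are allowed.

**Complete classes of patterns.** After Lovász (1967), much work has asked which classes contain a separating pattern for every pair of graphs. The 2-degenerate graphs do (Dvořák, 2010). Graphs of bounded treewidth do not (Dvořák, 2010; Dell et al., 2018), and Neuen and Seppelt (2026) study further sparse classes. Graphs of bounded degree do not either (Roberson, 2022), so our degree $d$ has to grow with $n$. These results concern the existence of a separating pattern. Theorem 1 concerns the proportion of such patterns.

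**Finitely many counts.** The closest result is due to Chen et al. (2021). They show that three adaptive counts are sufficient and in general necessary to determine a graph. The first count reveals $n$, and the other two use patterns specially constructed for $n$. Theorem 2 shows that almost every pair $(F,F^+)$ attains this optimum, with degrees polynomial in $n$.

**Spin systems on random graphs.** Galanis et al. (2015) analyse partition functions on random regular bipartite graphs by moment methods. The decomposition into maximal bicliques in Appendix A.2 follows Jenssen et al. (2020) and Galanis et al. (2021), who use it for approximate counting. We use it to show that rewiring has constant degree at every polynomial precision.

**Other techniques.** The use of average sensitivity for anti-concentration is an idea of Kane, reported by Meka et al. (2016). Interpolation over path lengths is classical (Dyer and Greenhill, 2000; Lovász and Szegedy, 2009). Lemma 8 contains a bounded-degree variant of the isomorphism theorem for twin-free weighted graphs (Lovász, 2006). Theorem 5 combines Roberson's (2022) linear-algebraic count of lifts with folding in the sense of Stallings (1983).

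**Efficiency.** Theorems 1 and 2 are statements about expressiveness and do not give an efficient isomorphism test. Our proof gives no explicit bound on $N$. In this model $N$ must be at least exponential in $n$, since $F$ has logarithmic diameter and patterns of small diameter cannot separate $C_{2m}$ from two copies of $C_m$.

## 6 Conclusion

We proved that two typical entries of the infinite Lovász vector, drawn from the biregular model above, determine all graphs of a given size. The entries indexed by small patterns cannot be subsampled at all efficiently.

Two questions remain open. Does the zero–one law of Theorem 1 hold for every degree $d\ge3$, and for supercritical bipartite Erdős–Rényi patterns? Is $n\log n$ the true pattern size at which a polynomial number of samples becomes sufficient?

## A Proofs

### A.1 Proof of Lemma 6

Fix a wiring $S$, and let $e(F,u)$ be the number of environments with $F^\circ+S=(F,u)$. It suffices to find $e_0$ such that $e(F,u)\le(1+o(1))e_0$ always and $\mathbb E\,e(F,u)\ge(1-o(1))e_0$.

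The graph $S$ is the union of a star forest and a family of disjoint paths. Its operator norm is therefore at most $\sqrt{8n^4}+2\le\sqrt d$. So $e(F,u)>0$ implies $\lambda(F)\le5\sqrt d$.

**Upper bound.** Assume $\lambda(F)\le5\sqrt d$. On functions on $E(F)$, let $\Pi$ and $\Pi'$ average over edges with the same left and right endpoint, respectively. A non-backtracking step through a left vertex is the operator $(d\Pi-I)/(d-1)$. It is within $1/(d-1)$ of $\Pi$ in norm, and similarly on the right.

On functions of mean zero, $\|\Pi\Pi'\|\le5/\sqrt d$, so two steps have norm at most $1/2$. A non-backtracking walk from a given edge is thus at any given edge after $2j$ steps with probability
$$\frac1{Nd}\pm2^{-j}.\tag{6}$$

Call a locally injective bigraph homomorphism into $F$ an *immersion*. On each subdivided edge of $S$, choose a segment of $2j+1$ edges with $j\ge3\log_2N$. Delete everything between its first and last edge. By (6), all immersions of the remaining forest have the same number of extensions to $S$, up to a factor $1+o(1)$.

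Take the segments to be the entire paths. The remaining forest then consists of stars. So the number of immersions of $S$ sending the marked pairs to $u$ is $(1+o(1))e_0$, with $e_0$ independent of $F$ and $u$. This proves the upper bound.

**Lower bound.** By Fact A we may assume $\lambda(F)\le3\sqrt d$. In the configuration model, which is simple with probability bounded below, the $\rho'$-ball of a given vertex contains a cycle with probability $O((2d)^{2\rho'}/N)$. We may therefore also assume that at most $\sqrt N$ vertices have such a cycle.

Let $\iota$ be a uniformly random immersion of $S$. Call a pair $v,w$ of ports *bad*, allowing $v=w$, if $F$ has a non-backtracking walk of length at most $2\rho+1$ from $\iota(v)$ to $\iota(w)$ that is not the image of a $v$–$w$ path in $S$. If no pair is bad, then $\iota$ is injective and deleting the edges of its image leaves an environment.

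Given $v$ and $w$, choose the deleted segments to avoid them, which the value of $\Lambda$ permits. Up to a factor $1+o(1)$, we may then compute with a uniform immersion of the forest. Its components are independent, each vertex has a uniform image on its side, and each path is mapped to a uniform non-backtracking walk. There are two cases.

- If $v,w$ are within distance $\rho'$ in $S$, badness gives a cycle in the $\rho'$-ball of $\iota(v)$. This has probability $O(N^{-1/2})$.
- Otherwise, by independence or by (6), their images are within distance $2\rho+1$ with probability $O((2d)^{2\rho}2^{-\rho'/2})=N^{-\Omega(1)}$.

There are $N^{o(1)}$ pairs, so a $1-o(1)$ fraction of the immersions give environments. Summing over $u$ proves the lower bound. ∎

### A.2 Proof of Lemma 7

Fix a target and an environment. For a phase $P=(X_0,Y_0)$, call the spins in $X_0\cup Y_0$ *ground spins*. Call a vertex carrying any other spin a *defect*. A vertex set is *linked* if it is connected once vertices at distance at most two are joined.

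Put $\theta=10n/\sqrt d$. Let $\Omega_P$ be the set of bigraph homomorphisms from $F^\circ$ to the target in which every linked set of defects has size at most $\theta N$.

**Expansion.** By (E2), sets $U,U'$ on opposite sides satisfy
$$\big|e(U,U')-d|U||U'|/N'\big|\le4\sqrt{d|U||U'|}.\tag{7}$$
So there is an edge between them whenever both have size at least $5N/\sqrt d$. In any homomorphism, the spins used at least that often therefore form a biclique with non-empty sides. Relative to a phase containing this biclique, there are at most $\theta N$ defects. Hence the sets $\Omega_P$ cover all homomorphisms.

All degrees are at least $d/2$. By (7), a set $U$ on one side thus has at least $\min(N/8,\,d|U|/256)$ neighbours. Apply this to the larger side of an arbitrary set $U$ with $|U|\le\theta N$. Its outer boundary satisfies
$$|\partial U|\ge|U|\sqrt d/(200n).\tag{8}$$

**Polymers.** A *polymer* $\gamma$ is a linked set of at most $\theta N$ vertices with non-ground spins that respect its internal edges. Two polymers are *compatible* if their distance exceeds two. The weight $w(\gamma)$ is a product of the following factors:

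- $1/|X_0|$ or $1/|Y_0|$ for each vertex of $\gamma$, according to its side;
- for each vertex of $\partial\gamma$, the fraction of its ground spins that are compatible with $\gamma$.

Then $|\Omega_P|=|X_0|^N|Y_0|^{N'}\,\Xi$, where $\Xi$ sums $\prod w(\gamma)$ over all families of pairwise compatible polymers.

By maximality of $P$, each boundary fraction is at most $1-1/n$. From (8) and $d\ge C_0n^5$ we get
$$w(\gamma)\le\exp\big(-|\gamma|\sqrt d/(200n^2)\big)\le d^{-20|\gamma|}.\tag{9}$$

**The phases barely overlap.** In a uniform element of $\Omega_P$, the set of defects equals a given set $U$ with probability at most $(nd^{-20})^{|U|}$. By a union bound, there are more than $N/d^2$ defects with probability $e^{-\Omega(N)}$.

Given at most that many defects, at least $N/3$ vertices on each side have independent uniform ground spins. So with probability $1-e^{-\Omega(N)}$, the ground spins are exactly the spins used more than $N/d^2$ times. A homomorphism has this property for at most one phase. Summing over phases therefore overcounts by at most
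$$e^{-\Omega(N)}\sum_P|\Omega_P|.\tag{10}$$

**Cluster expansion.** Give each port $v$ an extra factor $1+\xi_vh_v(\sigma_v)$, where $|h_v|\le1$ and $\xi_v$ is complex with $|\xi_v|\le1/2$. Let $\bar h_v$ be the average of $h_v$ over the ground spins on the side of $v$. Under the uniform measure on $\Omega_P$,
$$\mathbb E\prod_v\big(1+\xi_vh_v(\sigma_v)\big)=\frac{\Xi(\xi)}{\Xi(0)}\prod_v(1+\xi_v\bar h_v).\tag{11}$$
The modified weight of $\gamma$ is analytic in $\xi$ and depends only on the ports in $\gamma\cup\partial\gamma$. There are at most $|\gamma|$ such ports by (E3), so its modulus is at most $3^{|\gamma|}w(\gamma)$.

We use the theorem of Kotecký and Preiss (1986) in the following form. Suppose that for every $\gamma$, the sum of $|w(\gamma')|e^{2|\gamma'|}$ over polymers $\gamma'$ incompatible with $\gamma$ is at most $|\gamma|$. Then $\log\Xi=\sum_\Gamma\Phi(\Gamma)$. The sum is over *clusters*, which are sets of polymers with a connected incompatibility graph. Each $\Phi(\Gamma)$ is an analytic function of the weights in $\Gamma$ alone. Moreover, the sum of $|\Phi(\Gamma)|e^{\|\Gamma\|}$ over clusters incompatible with $\gamma$ is at most $|\gamma|$, where $\|\Gamma\|$ is the total size.

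At most $(4ed^2n)^j$ polymers of size $j$ contain a given vertex, so (9) verifies the hypothesis for the modified weights. Adding one-vertex polymers of weight zero, we obtain for every $v$ and $j$
$$\sum_{\substack{\Gamma\text{ within distance 1 of }v\\ \|\Gamma\|\ge j}}|\Phi(\Gamma)|\le e^{-j}.\tag{12}$$

For a set $I$ of ports, the joint cumulant of $(h_v(\sigma_v))_{v\in I}$ is the coefficient of $\prod_{v\in I}\xi_v$ in the logarithm of (11). If $|I|\ge2$, only clusters within distance one of every port in $I$ contribute. Such a cluster has at least $\rho/3$ vertices in each of the corresponding disjoint balls. By (12) and Cauchy's estimate, the cumulant has modulus at most
$$\big(2e^{-\rho/3}\big)^{|I|}.\tag{13}$$

**Marginals.** Consider a tree of depth $t$ whose root has degree $j\in[d/2,2d]$, whose other internal vertices have degrees $d$ and $d'$, and whose leaves are restricted to ground spins. Sets of internal vertices satisfy $|\partial U|\ge(d/2-1)|U|$, so (9) and (12) hold here as well.

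Small clusters near the root do not depend on $t$. Hence the root marginal converges as $t\to\infty$, with error $O(e^{-t/3})$. By (E3) the same small clusters occur around a port of degree $j$. So the marginal of a port $v$ is within $O(e^{-\rho/3})$ of the corresponding limit, which we call $m_v$.

For a left root, the marginal is proportional to $(x^{(t)})^j$, where $x^{(t)}_s$ counts the assignments to one branch given the root spin $s$. Define $y^{(t)}$ likewise for right roots. Then
$$x^{(t)}=A\,(y^{(t-1)})^{d'-1},\qquad y^{(t)}=A^{\mathsf T}(x^{(t-1)})^{d-1}.$$
Since the marginals converge, the normalised vectors converge to non-zero vectors $x,y$ satisfying the fixed point equations. These vectors are positive because the target is connected. We assign this fixed point to $P$. Thus $m_v\propto x^j$ or $m_v\propto y^j$, where $j$ is the degree of $v$ in $F^\circ$.

**The joint law of the ports.** For an assignment $s$ of spins to $W$,
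$$\frac{\Pr(\sigma_W=s)}{\prod_vm_v(s_v)}=\sum_{I\subseteq W}\mathbb E\prod_{v\in I}\Big(\frac{\mathbf 1[\sigma_v=s_v]}{m_v(s_v)}-1\Big).$$
The term for $I$ depends only on $(s_v)_{v\in I}$. Write it as a sum over partitions of $I$ of products of cumulants. By (13) and the estimate on marginals, its modulus is at most $(C|I|e^{-\rho/3})^{|I|}$ for a constant $C$.

Since $|W|=N^{o(1)}$ and $\rho=\Omega(\log N)$, the terms with $|I|=j$ sum to at most $N^{-\alpha j}$ in modulus, for a constant $\alpha>0$. Let $D=\lceil\kappa/\alpha\rceil$, and let $f_P$ be the sum of the terms with $|I|\le D$. Then $f_P=1+o(1)$ and
$$\Pr(\sigma_W=s)=\big(f_P(s)+O(N^{-\kappa})\big)\prod_vm_v(s_v).\tag{14}$$

**Adding the wiring.** Multiply $\prod_vm_v(s_v)$ by the indicator that $s$ respects the edges of $S$ and sends the marked pairs into $R$. By (1), the result equals $\beta_PB_P^S$ times the probability of $s$ under $\mathbb E_P$. The factor $\beta_P\ge e^{-O(|W|)}$ depends only on the degrees of the ports, so it is the same for all wirings.

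Put $z_P=\beta_P|\Omega_P|$ and sum over $s$ and $P$. By (2), the error in (14) contributes $O(N^{-\kappa})z_P$ for each phase. The overcount (10) contributes $e^{-\Omega(N)}\sum_Pz_P$. ∎

### A.3 Proof of Lemma 8

Choose polynomials $\psi_1,\psi_0$ divisible by $z^{D+1}$ with prescribed values on the non-zero eigenvalues of all $B_PB_P^*$. The polynomial $\psi_1$ equals $1$ on all of them. The polynomial $\psi_0$ equals $1$ at $1$ and $0$ at the others.

For every phase, $\psi_1(B_PB_P^*)B_P=B_P$, and $\psi_0(B_PB_P^*)B_P$ is the constant kernel $1$. By multilinearity, the assumed identity remains true when each path is replaced by a single edge or deleted.

The spins of one block define a random matrix $(B_P(\sigma_v,\sigma_w))_{v,w}$. A *test* $\zeta$ is a polynomial in its entries with degree at most $2n^2$ in each entry. Write $\zeta(P)$ for its expectation. The $q$ blocks are independent, so
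$$\sum_Pc_P\,\zeta_1(P)\cdots\zeta_q(P)=0\qquad\text{for all tests }\zeta_1,\dots,\zeta_q.$$

Call two phases *equivalent* if all tests agree on them. Fix $P$. For each inequivalent phase, choose a test that vanishes there and equals $1$ at $P$. Fill the remaining places with the constant test $1$. This shows that $c$ sums to zero over each equivalence class. By sign-consistency, it remains to prove that equivalent phases $P,Q$ belong to the same target.

The kernels $B_P$ and $B_Q$ take at most $2n^2$ values in total. By interpolation, their random matrices have the same law. By (1) and the fixed point equations, two rows or columns of a kernel are equal exactly when their spins are twins. Merge the twins and add up their masses.

With positive probability, the random matrix contains the entire reduced kernel. So each reduced kernel is a submatrix of the other, and we may identify the two. Let $\mathrm{Aut}$ be the group of pairs of row and column permutations that preserve this kernel.

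Prescribe classes $\omega$ for the $n^2$ marked pairs so that they list exactly the reduced relation $R_P$, with repetitions. Prescribe each left class $s$ on $j_s$ unmarked rows and each right class $t$ on $j_t$ columns, where $1\le j_s,j_t\le2n$. Ignore the other rows and columns. All classes occur, so another assignment gives the same submatrix exactly when it differs by an element of $\mathrm{Aut}$. The probability of this submatrix under $P$ is therefore
$$\sum_{\phi\in\mathrm{Aut}}\Pr\nolimits_P(\phi\omega)\prod_s\pi_P(\phi s)^{j_s}\prod_t\pi'_P(\phi t)^{j_t}.$$
It equals the same expression for $Q$.

On each side, the masses under $P$ and $Q$ take at most $2n$ values, all non-zero. Taking linear combinations over the exponents, we may replace each power by the indicator that its base equals $\pi_P(s)$, or $\pi'_P(t)$ on the right. The sum for $P$ is then positive, because of the identity permutation.

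Hence some $\phi$ carries the masses of $P$ to those of $Q$ and maps $R_P$ into $R_Q$. By symmetry the reduced relations have equal size, so $\phi(R_P)=R_Q$.

After relabelling by $\phi$, the reduced kernels, masses and relations all agree. By (1) and connectivity, $x_P\propto x_Q$ and $y_P\propto y_Q$. The mass of a left class is proportional to its size times $x^d$, and similarly on the right. So the class sizes of the two targets are proportional on each side. Both targets are primitive, so these sizes are equal and the targets are isomorphic. ∎
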